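\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\F}{\mathbf{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\dist}{dist}

\title{The Trace Method for Random Permutations\\ with Coefficients of Subexponential Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

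\begin{document}
\maketitle

\begin{abstract}
Fix $k\ge2$ and take $k$ independent uniformly random permutations of $N$ points. We show that the strong convergence theorem of Bordenave and Collins, which extends Friedman's second eigenvalue theorem, holds for polynomials of bounded degree whose matrix coefficients have dimension $e^{o(N)}$. The statement is false in dimension $e^{kN\log N}$. As a consequence, with high probability the same $k$ permutations give near-Ramanujan coverings of \emph{all} graphs of maximal degree at most $2k$ on $o(N/\log N)$ vertices, and satisfy Friedman's bound under \emph{all} unitary twists of dimension $o(\sqrt N)$. The proof carries the trace method to words of length linear in $N$, after discarding one event of probability $O(1/N)$.
\end{abstract}

\section{Introduction}

Let $\sigma=(\sigma_1,\ldots,\sigma_k)$ be $k\ge2$ independent uniformly random permutations of $[N]=\{1,\ldots,N\}$. Their Schreier graph $\Gamma_\sigma$ is a $2k$-regular graph on $N$ vertices. Friedman's theorem \cite{Fri08}, conjectured by Alon \cite{Alo86}, says that with probability tending to $1$ all its non-trivial eigenvalues are at most $2\sqrt{2k-1}+\varepsilon$ in absolute value.

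Bordenave and Collins \cite{BC19} found a far-reaching extension. Let $\F_k$ be the free group on $g_1,\ldots,g_k$, and let $S=\{g_1^{\pm1},\ldots,g_k^{\pm1}\}$. Every word $w\in\F_k$ defines a permutation $\sigma_w$ and a permutation matrix $U_w$, with $U_w\delta_x=\delta_{\sigma_w(x)}$. A \emph{polynomial} of degree at most $q$ and of \emph{dimension} $D$ is an expression
\[
P=\sum_{|w|\le q}a_w\otimes w,\qquad a_w\in M_D(\C).
\]
Denote by $P_\sigma$ the restriction of $\sum a_w\otimes U_w$ to $\C^D\otimes\one^\perp$, where $\one^\perp\subset\C^N$ is the space of vectors of sum zero. Denote by $P_\infty$ the operator on $\C^D\otimes\ell^2(\F_k)$ given by the left regular representation. The \emph{strong convergence} theorem of \cite{BC19} states that $\|P_\sigma\|\to\|P_\infty\|$ in probability for every fixed $P$. A second proof was given in \cite{CGTvH24}.

How large may $D$ be in terms of $N$? The new eigenvalues of an $N$-covering of an $n$-vertex graph are those of a polynomial of dimension $n$, so this asks how large a base graph may be. The norm of a direct sum is the maximum of the norms, so it also asks how many spectral bounds one random $\sigma$ can satisfy at once. For Gaussian matrices the question goes back to Pisier \cite{Pis14}, and it gained importance through the work of Hayes \cite{Hay22}. Following \cite{BC23,MdlS24} and other works, the dimension $e^{o(N)}$ was reached in \cite{CGvH24} for the Gaussian ensembles and, up to logarithmic factors in the exponent, for Haar unitaries. For permutations, the largest dimension known to us is quasi-polynomial in $N$ \cite{BC23}.

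The difficulty with permutations is visible in the work of Friedman and Puder \cite{FP20}. To handle dimension $D$, the trace method needs words of length $t\gg\log D$. In \cite{FP20}, following \cite{Pud15}, the words of primitivity rank $m$ contribute at most about
\[
\frac{\max\left(\sqrt{2k-1},\,2m-1\right)^t}{N^{m-1}}
\]
to the non-trivial part of the expected non-backtracking trace, and this confines $t$ to $O(\log N)$. The obstruction is real. Small dense subgraphs, called \emph{tangles}, create large eigenvalues, and their probability is only polynomially small (see \cite{Fri08,FK19} and the recent \cite{Tail27}). Our main result shows that once a single such event is discarded, the probability of failure is exponentially small.

\begin{thm}\label{thm:main}
Fix $k\ge2$, $q\ge1$ and $\varepsilon>0$. There are $\delta>0$ and, for all large $N$, a set $\Omega\subset S_N^k$ of probability $1-O(1/N)$, such that for every $D$ and every polynomial $P$ of degree at most $q$ and dimension $D$,
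\[
\Prob\Big\{\sigma\in\Omega\ \text{ and }\ \big|\,\|P_\sigma\|-\|P_\infty\|\,\big|>\varepsilon\|P_\infty\|\Big\}\le D\,e^{-\delta N}.
\]
In particular, $\|P_\sigma\|/\|P_\infty\|\to1$ in probability along every deterministic sequence of non-zero polynomials of bounded degree and of dimension $e^{o(N)}$.
\end{thm}

The range of $D$ is optimal up to a factor $\log N$ in the exponent. Indeed, let $P=\sum_{s\in S}a_s\otimes s$, where $a_s$ is the direct sum of the matrices $U_s|_{\one^\perp}$ over all $(N!)^k$ tuples of permutations. Then $D\le e^{kN\log N}$ and $\|P_\sigma\|=2k$ for every $\sigma$, whereas $\|P_\infty\|=2\sqrt{2k-1}$ by Fell's absorption principle.

Since $\Omega$ does not depend on $P$, coefficients of moderate dimension may even be chosen after $\sigma$ is known.

\begin{thm}\label{thm:twists}
Fix $k\ge2$, $q\ge1$ and $\varepsilon>0$. There is $\delta>0$ such that with probability $1-O(1/N)$,
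\[
(1-\varepsilon)\|P_\infty\|\le\|P_\sigma\|\le(1+\varepsilon)\|P_\infty\|
\]
holds simultaneously for all polynomials of degree at most $q$ and dimension at most $\delta\sqrt N$. In particular, for every unitary representation $\pi$ of $\F_k$ of such dimension $D$, the norm of $\sum_{s\in S}\pi(s)\otimes U_s$ on $\C^D\otimes\one^\perp$ is at most $(1+\varepsilon)\,2\sqrt{2k-1}$.
\end{thm}

Call a finite graph $\Delta$ \emph{labeled} if its edges are directed and labeled by $g_1,\ldots,g_k$, with at most one incoming and one outgoing edge of each label at each vertex. By Petersen's $2$-factor theorem, every graph of maximal degree at most $2k$ can be labeled. Placing $\sigma_i$ on every edge labeled $g_i$ defines an $N$-covering $\Delta_\sigma$ of $\Delta$.

\begin{thm}\label{thm:covers}
Fix $k\ge2$ and $\varepsilon>0$. Say that $\sigma$ is good for a connected labeled graph $\Delta$ if all new eigenvalues of $\Delta_\sigma$ lie within $\varepsilon$ of the spectrum of the universal covering tree of $\Delta$. There is $\delta>0$ for which the following hold.
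\begin{enumerate}
\item For any given $\Delta$ with at most $e^{\delta N}$ vertices, $\sigma$ is good for $\Delta$ with probability $1-O(1/N)$.
\item With probability $1-O(1/N)$, $\sigma$ is good simultaneously for all $\Delta$ with at most $\delta N/\log N$ vertices.
\end{enumerate}
\end{thm}

The second part is optimal up to the logarithm: for $\Delta=\Gamma_\sigma$, which has $N$ vertices, the covering $\Delta_\sigma$ is disconnected. All three theorems come from one trace estimate.

\begin{thm}\label{thm:trace}
Fix $k\ge2$ and $\varepsilon>0$. There are $\delta>0$ and, for all large $N$, a set $\Omega\subset S_N^k$ of probability $1-O(1/N)$, such that for $t=\lfloor\delta N\rfloor$ and every self-adjoint polynomial $H$ of degree at most $1$ and of any dimension $D$,
\[
\E\left[\one_\Omega\,\tr\left(H_\sigma^{2t}\right)\right]\le DN\,\big((1+\varepsilon)\|H_\infty\|\big)^{2t}.
\]
\end{thm}

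Instead of enumerating closed walks, we regard $H_\sigma^nv$ as a function of $\sigma$ and expand it in products of centered edge indicators. Among all expansions that are valid on $\Omega$, we take the one whose coefficients have the least $\ell^2$-norm. Minimality forces it to be carried mostly by sparse graphs. Orienting these graphs then shows that one more application of $H$ multiplies this norm by at most $(1+\varepsilon)\|H_\infty\|$. Each step needs only constant precision, so the argument can be repeated $\delta N$ times.

Several ingredients have earlier sources. Recording the inspected edges of a random function in an auxiliary Hilbert space is the idea of Zhandry's compressed oracles \cite{Zha19}; see \cite{Ros21,Car25} for permutations and \cite{MH25} for unitaries. Changing an expression outside the tangle-free event before taking its moments is an idea from \cite{Bor20}. Lemma \ref{lem:tree} is a form of Lehner's formula \cite{Leh99}, and orientations are used to bound the spectral radius of a graph in \cite{Hay06}. The reduction to degree one is the linearization trick \cite{Leh99,Pis18,BC23}.

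Section \ref{sec:tree} contains two deterministic lemmas. Section \ref{sec:expansion} sets up the expansion and Section \ref{sec:tangles} removes the tangles from it. Theorems \ref{thm:trace} and \ref{thm:main} are proved in Section \ref{sec:proof}, and Section \ref{sec:covers} treats twists and coverings.

\section{The covering tree and orientations of sparse graphs}\label{sec:tree}

Write a self-adjoint polynomial of degree at most $1$ as
\[
H=a_0\otimes1+\sum_{s\in S}a_s\otimes s,\qquad a_0^*=a_0,\quad a_s^*=a_{s^{-1}}.
\]
Each coefficient of a polynomial $P$ is a block of $P_\infty$, so it has norm at most $\|P_\infty\|$. We often omit tensor factors equal to the identity.

\begin{lem}\label{lem:tree}
Assume that $\|H_\infty\|<1$. There are positive semidefinite matrices $b$ and $b_s$ $(s\in S)$, of norm at most $2$, which satisfy
\[
a_0+b+\sum_{s\in S}b_s=1
\]
and have the following property. If $0\le Q\le1$ is an operator on a Hilbert space $\mathcal E$ and $u,v\in\C^D\otimes\mathcal E$, then
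\[
2\re\langle a_su,v\rangle\le\big\langle(b_s+b\otimes Q)u,u\big\rangle+\big\langle(b_{s^{-1}}+b\otimes(1-Q))v,v\big\rangle .
\]
\end{lem}

\begin{proof}
Removing the identity from the Cayley tree leaves one branch rooted at each $s\in S$. The compression of $1-H_\infty$ to this branch is positive and invertible. Let $G_s>0$ be the diagonal block of its inverse at the root. Put $b_s=a_s^*G_sa_s$ and $b=1-a_0-\sum b_s$. By the Schur complement formula, $b$ is the inverse of a diagonal block of $(1-H_\infty)^{-1}$, so $b>0$, and
\[
G_s^{-1}=1-a_0-\sum_{s'\ne s^{-1}}b_{s'}=b+b_{s^{-1}}.
\]
All of $b,b_s$ are at most $1-a_0\le2$. Now
\[
2\re\langle a_su,v\rangle\le\langle G_sa_su,a_su\rangle+\langle G_s^{-1}v,v\rangle=\langle b_su,u\rangle+\langle(b_{s^{-1}}+b)v,v\rangle .
\]
Exchanging $(s,u)$ with $(s^{-1},v)$ gives also
\[
2\re\langle a_su,v\rangle\le\langle(b_s+b)u,u\rangle+\langle b_{s^{-1}}v,v\rangle.
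\]
Apply the first inequality to $(1-Q)^{1/2}u,\ (1-Q)^{1/2}v$, apply the second to $Q^{1/2}u,\ Q^{1/2}v$, and add.
\end{proof}

Thus each edge costs one copy of $b$, to be shared between its two ends, and each vertex can afford one copy. In a sparse graph this budget is almost met.

We identify a graph $T$ with its set of edges, and write $V(T)$ for the set of their endpoints. Loops and parallel edges are allowed. Call $T$ \emph{$\eta$-sparse} if $|B|\le(1+\eta)|V(B)|$ for all $B\subseteq T$. A \emph{leaf} is a vertex of degree one, and an edge is \emph{isolated} if both its ends are leaves. A \emph{fractional orientation} gives the two ends of every edge non-negative weights with sum $1$. The \emph{load} of a vertex is the total weight of the ends at that vertex.

\begin{lem}\label{lem:orient}
Every finite graph has a fractional orientation in which each edge with exactly one leaf gives all its weight to that leaf. If the graph is $\eta$-sparse, one can also make all loads at most $1+\eta$.
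\end{lem}

\begin{proof}
By the max-flow min-cut theorem, $\eta$-sparseness is exactly the condition for sending one unit from each edge to its endpoints so that no vertex receives more than $1+\eta$. Moving the weight of an edge to its leaf gives that leaf load $1$, and increases no other load.
\end{proof}

\section{Expansion in partial graphs}\label{sec:expansion}

In this section $0<\delta\le\frac14$ and $t=\lfloor\delta N\rfloor$. An \emph{edge} is a triple $e=(x,s,y)\in[N]\times S\times[N]$, identified with $(y,s^{-1},x)$. We call it an $s$-edge at $x$. A \emph{partial graph} is a set $T$ of edges with at most one $s$-edge at $x$, for every $x$ and $s$. Let $z_e(\sigma)$ be the indicator of $\sigma_s(x)=y$, and put
\[
\varphi_e=\sqrt N\left(z_e-\frac1N\right),\qquad\varphi_T=\prod_{e\in T}\varphi_e .
\]
Consider the Hilbert space with orthonormal basis $(T,x)$, where $T$ is a partial graph and $x\in[N]$ is called the root. Let $\cH$ be its tensor product with $\C^D$, and let $\cH_n$ be the subspace where $|T|\le n$. A vector $c\in\cH$ represents the function
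\[
\Phi c\colon S_N^k\to\C^D\otimes\C^N,\qquad(\Phi c)(\sigma)=\sum_{T,x}\varphi_T(\sigma)\,c(T,x)\otimes\delta_x .
\]

\subsection*{Multiplication by a generator}

For $s\in S$ define three operators, acting trivially on $\C^D$. If $T$ contains an edge $(x,s,y)$, put
\[
E_s(T,x)=(T,x),\qquad R_s(T,x)=(T,y),\qquad K_s(T,x)=0.
\]
If $T$ has no $s$-edge at $x$, put $E_s(T,x)=R_s(T,x)=0$ and
\[
K_s(T,x)=N^{-1/2}\sum_y\big(T+(x,s,y),\,x\big),
\]
where $y$ runs over the vertices at which $T$ has no $s^{-1}$-edge. Then
\begin{equation}\label{eq:basic}
R_s^*=R_{s^{-1}},\qquad R_s^*R_s=E_s,\qquad E_sK_s=K_s,\qquad K_s^*K_s\le1-E_s .
\end{equation}
Finally, let
\[
I_s=E_s+K_s,\qquad V_s=I_{s^{-1}}^*R_sI_s .
\]
Note that $V_s^*=V_{s^{-1}}$, that $\|V_s\|\le4$, and that $V_s\cH_n\subseteq\cH_{n+1}$.

\begin{lem}\label{lem:mult}
There are operators $M_s$ and $L_s$, which preserve every $\cH_n$ and have norm at most $3\sqrt\delta$ on $\cH_t$, such that
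\[
U_s\Phi=\Phi\,(V_s+M_s)(1-K_s^*)\qquad\text{and}\qquad\Phi K_s=\Phi L_s .
\]
\end{lem}

\begin{proof}
Both operators are zero on the range of $E_s$. If $T$ has no $s$-edge at $x$, put
\begin{align}
M_s(T,x)&=-\sum_{e'}\left[N^{-1}(T-e'+e,\,y)+N^{-3/2}(T-e',\,y)\right],\nonumber\\
L_s(T,x)&=\sum_{e'}\left[N^{-1}(T-e'+e,\,x)+N^{-1}(T,x)+N^{-3/2}(T-e',\,x)\right].\label{eq:L}
\end{align}
Here $e'=(x',s,y)$ runs over the edges of this form in $T$, and $e=(x,s,y)$.

We use the Schur test: a non-negative matrix with column sums at most $A$ and row sums at most $A'$ has norm at most $\sqrt{AA'}$. Each sum has at most $t$ terms. In the terms with $T-e'+e$, a given basis vector arises in at most $N$ ways. In those with $T-e'$ it arises in at most $N^2$ ways. So each of these four terms has norm at most $\sqrt{t/N}$. The remaining term has norm at most $t/N$.

As $z_ez_{e'}=0$, we have
\[
z_e\varphi_{e'}=-N^{-1}\varphi_e-N^{-3/2},\qquad\varphi_e\varphi_{e'}=-N^{-1/2}(\varphi_e+\varphi_{e'})-N^{-1}.
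\]
The second formula, together with $\sum_{y\in[N]}\varphi_{(x,s,y)}=0$, gives $\Phi K_s=\Phi L_s$.

If $T$ has no $s$-edge at $x$, write $U_s\Phi(T,x)=\sum_yz_{(x,s,y)}\varphi_T\,\delta_y$. The vertices $y$ with no $s^{-1}$-edge contribute $\Phi V_s(T,x)$. By the first formula, the others contribute $\Phi M_s(T,x)$. This proves the identity on $\ker E_s$, where $K_s^*$ vanishes.

If $e=(x,s,y)\in T$, then $V_s(T,x)=(T,y)+N^{-1/2}(T-e,y)$ and $K_s^*(T,x)=N^{-1/2}(T-e,x)$. Hence
\[
U_s\Phi(T,x)=\sqrt N\,z_e\varphi_{T-e}\,\delta_y-N^{-1/2}U_s\Phi(T-e,x)=\Phi V_s(T,x)-U_s\Phi K_s^*(T,x),
\]
and the previous case applies to $K_s^*(T,x)$.
\end{proof}

\subsection*{The norm of the expansion}

The functions $\varphi_T$ are not orthogonal, or even linearly independent. The following one-sided bound is enough for us.

\begin{prop}\label{prop:gram}
For every $c\in\cH_t$,
\[
\left(\E\|\Phi c\|^2\right)^{1/2}\le(t+1)^{k/2}\,e^{6k\sqrt\delta\,t}\,\|c\|.
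\]
\end{prop}

We label irreducible representations of symmetric groups by Young diagrams, and use two standard facts \cite{Mac95}. By Pieri's rule, the representation of $S_N\times S_n$ on injective $n$-tuples in $[N]$ is the direct sum of the $\alpha\otimes\nu$ for which $\alpha/\nu$ is a horizontal strip. Also, the sum of all transpositions acts on $\alpha$ as the sum of the contents (column minus row) of its boxes.

\begin{proof}
Let $\cF_n$ be the $\ell^2$-space of partial graphs with $n$ edges, all labeled by one generator $s$. The root and $\C^D$ play no role in the statement, and the generators are independent. It therefore suffices to show that for $n\le t$ the map
\[
\Psi\colon\cF_n\to L^2(S_N),\qquad\Psi c=\sum_Tc(T)\varphi_T,
\]
has norm at most $e^{6\sqrt\delta t}$. One then takes tensor products, and applies Cauchy--Schwarz over the at most $(t+1)^k$ choices of the number of edges of each label.

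The group $S_N\times S_N$ acts on the sources and the targets of edges, and $\Psi$ is equivariant. As $L^2(S_N)=\bigoplus\alpha\otimes\alpha$, we may restrict $\Psi$ to the $\alpha\otimes\alpha$-isotypic part $\cF_n^\alpha$. Let $m_n$ be its norm there. Let $\mu$ be $\alpha$ without its first row, and let $r=|\mu|$. By Pieri's rule $\cF_n^\alpha=0$ for $n<r$, and we set $m_n=0$ in that case.

\smallskip\noindent\emph{The case $n=r$.} The terms of lower degree in $\Psi c$ have no $\alpha\otimes\alpha$ component, so $\Psi c=N^{r/2}\sum c(T)\prod_{e\in T}z_e$. Let $\Pi$ be the representation of $S_N$ on injective $r$-tuples. Let $A$ be the matrix whose entry at $(\vec y,\vec x)$ is the value of $c$ on $\{(x_i,s,y_i)\}_{i\le r}$. Then
\[
\|A\|_{\rm HS}^2=r!\,\|c\|^2,\qquad(\Psi c)(\sigma)=\frac{N^{r/2}}{r!}\tr\left(\Pi(\sigma)^{-1}A\right).
\]
The $\alpha$-isotypic part of $\Pi$ is $\alpha\otimes\mu$, and $A$ commutes with $S_r$. So $A=A_0\otimes1$ on this part, and $A=0$ on its complement. Schur orthogonality gives
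\[
m_r^2\le\frac{N^r\dim\mu}{r!\,\dim\alpha}.
\]
Counting the standard tableaux with $1,\ldots,r$ in the first row shows that $\dim\alpha\ge\binom{N-r}{r}\dim\mu$. Hence $m_r\le(1-2\delta)^{-r/2}$.

\smallskip\noindent\emph{The case $n=r+j$ with $j\ge1$.} Let $J(T,x)=T$ forget the root, so that $\|J\|=\sqrt N$, and put $\rho=JK_s$. These maps are equivariant if the root is treated as a source. On $\cF_n$,
\[
N\rho\rho^*=n+\sum(y\ y'),
\]
where the transpositions act on targets, $y$ runs over the $n$ targets of $T$, and $y'$ runs over the other $N-n$ points.

Fix the set of sources, so that $T$ becomes an injective $n$-tuple. Subtract from the sum of all transpositions those inside the tuple and those outside it. This shows that on $\alpha\otimes\nu$ the operator $N\rho\rho^*$ acts as $n-\binom{N-n}2$ plus the sum of the contents of $\alpha/\nu$. The diagram $\alpha$ has $N-n+j$ columns. Exactly $j$ of them, say $p_1,\ldots,p_j\le n$, contain no box of $\alpha/\nu$. Each other column $p$ contains one such box, of content $p-1-\nu'_p$, where $\nu_p'$ is the length of column $p$ of $\nu$. The eigenvalue is therefore
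\begin{equation}\label{eq:eig}
j(N-n)+\binom j2-\sum_{i=1}^j(p_i-1)+\sum_{i=1}^j\nu'_{p_i}\ \in\ \big[\,j(N-2n),\ jN\,\big].
\end{equation}
This computation is also valid for $j=0$.

By \eqref{eq:eig}, every $c\in\cF_n^\alpha$ equals $\rho u$ for $u=\rho^*(\rho\rho^*)^{-1}c$, and
\[
\|u\|^2\le\frac{\|c\|^2}{j(1-2\delta)}.
\]
By Lemma \ref{lem:mult}, $\Psi c=\Psi JL_su$. Consider the three terms of \eqref{eq:L}, composed with $J$. The first two map $u$ into $\cF_{n-1}^\alpha$, and each has norm at most $n/\sqrt N$ by the Schur test. The third maps $u$ to $N^{-1}J\rho^*Ju\in\cF_{n-2}^\alpha$. By \eqref{eq:eig} for $n-1$, this vector has norm at most $\sqrt{j-1}\,\|u\|$. Thus
\[
m_n\le(1-2\delta)^{-1/2}\left(\frac{2t}{\sqrt{jN}}\,m_{n-1}+m_{n-2}\right).
\]
By induction,
\[
m_n\le(1-2\delta)^{-t/2}\prod_{j=1}^t\left(1+\frac{2t}{\sqrt{jN}}\right)\le e^{2\delta t+4\sqrt\delta\,t}\le e^{6\sqrt\delta\,t}.\qedhere
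\]
\end{proof}

\section{Removing the tangles}\label{sec:tangles}

Fix $0<\eta<1$. In this section $C$ denotes constants that depend only on $k$ and $\eta$. Call a cycle \emph{short} if it has at most $4/\eta$ edges, and let $\cyc(T)$ be the largest number of vertex-disjoint short cycles in $T$. Since degrees are at most $2k$, a partial graph $T$ has at most $C\cdot\cyc(T)$ short cycles in all. We say that $T$ is
\begin{itemize}
\item \emph{light} if it is $\frac\eta2$-sparse and $\cyc(T)\le\frac12\log N$;
\item \emph{heavy} if it is not $\eta$-sparse, or if $\cyc(T)>\log N$.
\end{itemize}
Let $\Omega$ be the set of $\sigma$ for which every subgraph of $\Gamma_\sigma$ with at most $t=\lfloor\delta N\rfloor$ edges is light.

\begin{lem}\label{lem:omega}
If $\delta$ is small enough in terms of $k$ and $\eta$, then $\Prob(\Omega)=1-O(1/N)$.
\end{lem}

\begin{proof}
A given partial graph with $m\le t$ edges lies in $\Gamma_\sigma$ with probability at most $(2/N)^m$. At most $\binom Nv2^{kv}v^m$ partial graphs have $m$ edges within some set of $v$ vertices. Take $m=v+\lfloor\eta v/2\rfloor+1$. It follows that sparseness fails with probability at most
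\[
\sum_{v\le t}C^v\left(\frac vN\right)^{\lfloor\eta v/2\rfloor+1}\le\frac1{\delta N}\sum_{v\ge1}v\left(C\delta^{\eta/2}\right)^v=O(1/N).
\]
The expected number of families of $n$ disjoint short cycles is at most $C^n/n!$. This is $o(1/N)$ for $n=\lfloor\frac12\log N\rfloor+1$.
\end{proof}

The gap between light and heavy lets us rewrite the heavy terms of an expansion at little cost.

\begin{prop}\label{prop:heavy}
Let $\delta$ be small enough in terms of $k$ and $\eta$, and let $N$ be large. There is a linear map $W$, from the span of the heavy basis vectors in $\cH_t$ to $\cH_t$, which does not increase the number of edges and satisfies $\|W\|\le\eta$ and
\[
\Phi Wc=\Phi c\quad\text{on }\Omega .
\]
\end{prop}

\begin{proof}
For every heavy $T$ with $|T|\le t$ choose a subgraph $Z=Z(T)$ as follows.
\begin{enumerate}
\item[(a)] If $\cyc(T)>\log N$, let $Z$ be a union of $\cyc(T)$ disjoint short cycles.
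\item[(b)] Otherwise, let $Z$ be any subgraph with $|Z|>(1+\eta)|V(Z)|$.
\end{enumerate}
Expand $\varphi_Z$ in the monomials $\prod_{e\in B}z_e$ with $B\subseteq Z$. On $\Omega$ such a monomial vanishes unless $B$ is light. Drop the vanishing monomials, and expand the others back in the functions $\varphi_B$. Subgraphs of light graphs are light, so on $\Omega$
\[
\varphi_Z=\sum_{B\subseteq Z\ \rm light}w_{Z,B}\,N^{-|Z\setminus B|/2}\,\varphi_B,\qquad|w_{Z,B}|\le2^{|Z|}.
\]
We define
\[
W(T,x)=\sum_{B\subseteq Z\ \rm light}w_{Z,B}\,N^{-|Z\setminus B|/2}\,\big((T\setminus Z)\cup B,\ x\big).
\]
Then $\Phi W=\Phi$ on $\Omega$. Each $T$ gives at most $2^{|Z|}$ terms, so by Cauchy--Schwarz
\begin{equation}\label{eq:W}
\|W\|^2\le\max_{T'}\sum8^{|Z|}N^{-|Z\setminus B|}.
\end{equation}
The sum is over the pairs $(T,B)$ with $(T\setminus Z)\cup B=T'$. Since $T=T'\cup Z$, it is enough to count the pairs $(Z,B)$. Fix $T'$, and note that $B\subseteq T'\subseteq T$.

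\smallskip\noindent\emph{Terms of type (a).} Let $n=\cyc(T)$, so that $8^{|Z|}\le C^n$. The graph $T'$ has at most $Cn$ short cycles, so there are at most $C^n$ ways to choose the cycles of $Z$ that lie entirely in $B$. As $B$ is light, at least $n/2$ cycles of $Z$ are broken in $B$.

A short cycle with $m\ge1$ missing edges leaves $m$ paths in $T'$, some of them possibly single vertices. It is determined by its labels, the positions of the missing edges, and the first vertex of each path. This gives at most $CN^m$ choices, each of weight $N^{-m}$. The broken cycles are unordered, so the terms of type (a) contribute at most
\[
\sum_{n>\log N}\frac{C^n}{\lceil n/2\rceil!}=o(1).
\]

\smallskip\noindent\emph{Terms of type (b).} Let $v=|V(Z)|\le t$ and $m=|Z\setminus B|$, and regard $B$ as a graph on all of $V(Z)$. If $\kappa_0$ of its components are trees, then $|B|\le(1+\eta/2)v-\kappa_0$. Hence $m>\kappa_0+\eta v/2$. At most $\eta v/4$ components contain a cycle but no short cycle. So the number $\kappa$ of components with no short cycle satisfies
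\[
m-\kappa>\eta v/4 .
\]
We specify $(Z,B)$ in four steps.
\begin{itemize}
\item Choose a vertex in each of these $\kappa$ components. There are $\binom N\kappa\le e^v(N/v)^\kappa$ choices.
\item Choose a vertex on a short cycle in each remaining component. At most $C\log N$ vertices lie on short cycles of $T'$. So for large $N$ the number of choices is at most
\[
\min\left(2^{C\log N},\,(C\log N+1)^v\right)\le C^v(N/v)^{\eta v/8},
\]
where we use the first bound if $v\ge\log N$ and the second otherwise.
\item Explore $B$ inside $T'$ from these vertices, recording at each vertex which of its edges are in $B$. There are at most $2^{2kv}$ choices. This determines $B$ and $V(Z)$.
\item Choose the $m$ edges of $Z\setminus B$. There are at most $2^{kv}v^m$ choices.
\end{itemize}
As $|Z|\le kv$, and each of $m,\kappa$ takes at most $kv+1$ values, the terms of type (b) contribute at most
\[
\sum_{v=1}^tC^v\left(\frac vN\right)^{\eta v/8}\le\sum_{v\ge1}\left(C\delta^{\eta/8}\right)^v .
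\]
For small $\delta$ and large $N$, the right hand side of \eqref{eq:W} is thus at most $\eta^2$.
\end{proof}

\section{Proof of Theorems \ref{thm:trace} and \ref{thm:main}}\label{sec:proof}

Let $\eta>0$ be small. Choose $\delta\le\eta^2$ small enough for Lemma \ref{lem:omega} and Proposition \ref{prop:heavy}, and let $N$ be large. Until the end of the proof of Theorem \ref{thm:trace}, implied constants depend only on $k$. Assume that $\|H_\infty\|<1$, and define the self-adjoint operator
\[
\widehat H=a_0+\sum_{s\in S}a_s\otimes V_s
\]
on $\cH$. Call $c\in\cH_t$ \emph{balanced} if $\sum_xc(T,x)=0$ for every $T$. Let $\one_{\rm heavy}$ be the projection onto the heavy basis vectors, and define the \emph{defect} of $c$ to be the seminorm
\[
\df(c)=\|\one_{\rm heavy}\,c\|+\sum_{s\in S}\|K_s^*c\| .
\]

\begin{lem}\label{lem:form}
Every balanced $c\in\cH_t$ satisfies
\[
|\langle\widehat Hc,c\rangle|\le(1+O(\eta))\|c\|^2+O\big(\df(c)\,\|c\|\big).
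\]
\end{lem}

\begin{proof}
Replacing $H$ by $-H$, it suffices to bound $\langle\widehat Hc,c\rangle$ from above. Fix a fractional orientation of every partial graph, as in Lemma \ref{lem:orient}. We define an operator $0\le Q_s\le1$ on the range of $E_s$, and extend it by zero. Let $e=(x,s,y)\in T$.
\begin{itemize}
\item If $e$ is not isolated, $Q_s$ multiplies $(T,x)$ by the weight of the end of $e$ at $x$.
\item If $e$ is isolated and $s\in\{g_1,\ldots,g_k\}$, then $Q_s$ averages over the root $x$. That is, $T-e$ and $y$ stay fixed, while $x$ runs over $[N]\setminus(V(T-e)\cup\{y\})$ and carries $e$ with it.
\item If $e$ is isolated and $s^{-1}\in\{g_1,\ldots,g_k\}$, then $Q_s$ is the identity minus the analogous average over $y$, with $T-e$ and $x$ fixed.
\end{itemize}
By construction, $R_s(1-Q_s)R_s^*=Q_{s^{-1}}$.

If the root lies on an isolated edge, only one of the $Q_s$ acts non-trivially. On all other basis vectors, $\sum_sQ_s$ is multiplication by the load of the root. Hence
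\begin{equation}\label{eq:load}
\sum_{s\in S}Q_s\le1+\eta+2k\,\one_{\rm heavy}.
\end{equation}

We claim that
\begin{equation}\label{eq:new}
\|Q_sK_sc\|=O(\sqrt\delta)\,\|c\| .
\end{equation}
The coefficient of $K_sc$ at $(T+(x,s,y),x)$ is $N^{-1/2}c(T,x)$. The terms with $y\in V(T)\cup\{x\}$ have total squared norm at most $\frac{2t+1}N\|c\|^2$. In all other terms $y$ is a leaf. If $x\in V(T)$, the new edge gives all its weight to $y$, and $Q_s$ kills the term.

There remain the terms with distinct $x,y\notin V(T)$, where the new edge is isolated. Their coefficients do not depend on $y$, so $Q_s$ kills them when $s^{-1}\in\{g_1,\ldots,g_k\}$. Otherwise, $Q_s$ replaces $c(T,x)$ by its mean over $x\notin V(T)\cup\{y\}$. Since $c$ is balanced, this mean has squared norm at most
\[
\frac{2t+1}{(N-2t-1)^2}\sum_{x\in[N]}\|c(T,x)\|^2 .
\]
Multiplying by $N^{-1}$ and summing over at most $N^2$ pairs $(x,y)$ and over $T$ proves \eqref{eq:new}.

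Now
\[
\langle\widehat Hc,c\rangle=\langle a_0c,c\rangle+\sum_{s\in\{g_1,\ldots,g_k\}}2\re\left\langle a_sI_sc,\ R_s^*I_{s^{-1}}c\right\rangle .
\]
Both $I_sc$ and $R_s^*I_{s^{-1}}c$ lie in the range of $E_s$. Lemma \ref{lem:tree}, with $Q=Q_s$, gives
\[
\langle\widehat Hc,c\rangle\le\langle a_0c,c\rangle+\sum_{s\in S}\langle b_sI_sc,I_sc\rangle+\sum_{s\in S}\langle(b\otimes Q_s)I_sc,I_sc\rangle .
\]
By \eqref{eq:basic}, $I_s^*I_s\le1+K_s+K_s^*$. So the first sum is at most $\sum_s\langle b_sc,c\rangle+O(\df(c)\|c\|)$. By \eqref{eq:new} and \eqref{eq:load}, the second sum is at most
\[
\sum_{s\in S}\langle(b\otimes Q_s)c,c\rangle+O(\sqrt\delta)\|c\|^2\le\langle bc,c\rangle+O(\eta)\|c\|^2+O(\df(c)\|c\|).
\]
The lemma follows because $a_0+b+\sum b_s=1$.
\end{proof}

Let $n\le t$, and let $f\colon\Omega\to\C^D\otimes\one^\perp$ be a function which equals $\Phi c$ on $\Omega$ for some $c\in\cH_n$. The \emph{minimal expansion} of $f$ in $\cH_n$ is the vector $c$ of least norm with this property. It is orthogonal to
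\[
\mathcal N_n=\{c\in\cH_n:\ \Phi c=0\text{ on }\Omega\}.
\]

\begin{lem}\label{lem:minimal}
A minimal expansion $c$ is balanced, and $\df(c)=O(\eta)\|c\|$.
\end{lem}

\begin{proof}
The space $\mathcal N_n$ is the tensor product of $\C^D\otimes\C^N$ with the space of linear relations among the functions $\varphi_T|_\Omega$, $|T|\le n$. So the vector $\sum_xc(\cdot,x)$ is orthogonal to all relations. It is itself a relation, since $f$ takes values in $\C^D\otimes\one^\perp$. Hence it is zero.

Let $u=K_s^*c\in\cH_{n-1}$. By Lemma \ref{lem:mult}, $(K_s-L_s)u\in\mathcal N_n$, so
\[
\|u\|^2=\langle c,K_su\rangle=\langle c,L_su\rangle\le3\sqrt\delta\,\|c\|\,\|u\|.
\]
Similarly, let $u=\one_{\rm heavy}c$. By Proposition \ref{prop:heavy}, $u-Wu\in\mathcal N_n$, so
\[
\|u\|^2=\langle c,u\rangle=\langle c,Wu\rangle\le\eta\,\|c\|\,\|u\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trace}]
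Fix a unit vector $v\in\C^D\otimes\one^\perp$. By Lemma \ref{lem:mult}, for $n\le t$ the function $\sigma\mapsto H_\sigma^nv$ has an expansion in $\cH_n$. Let $c_n$ be its minimal expansion, so that $\|c_0\|=1$. We claim that for $n<t$
\begin{equation}\label{eq:step}
\|c_{n+1}\|\le(1+O(\eta))\,\|c_n\| .
\end{equation}
We may assume that both vectors are non-zero. By Lemma \ref{lem:mult}, the vector
\[
\tilde c=\Big(a_0+\sum_{s\in S}a_s\otimes(V_s+M_s)(1-K_s^*)\Big)c_n\in\cH_{n+1}
\]
represents $H_\sigma^{n+1}v$ on $\Omega$. By Lemmas \ref{lem:mult} and \ref{lem:minimal}, $\|\tilde c-\widehat Hc_n\|=O(\eta)\|c_n\|$. Since $\tilde c-c_{n+1}\in\mathcal N_{n+1}$,
\begin{equation}\label{eq:pair}
\|c_{n+1}\|^2=\langle\tilde c,c_{n+1}\rangle\le\re\langle\widehat Hc_n,c_{n+1}\rangle+O(\eta)\|c_n\|\,\|c_{n+1}\| .
\end{equation}
Let $u$ and $u'$ be the unit vectors in the directions of $c_n$ and $c_{n+1}$. The vectors $u\pm u'$ are balanced and have defect $O(\eta)$. By Lemma \ref{lem:form},
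\begin{align*}
4\re\langle\widehat Hu,u'\rangle&=\langle\widehat H(u+u'),u+u'\rangle-\langle\widehat H(u-u'),u-u'\rangle\\
&\le\|u+u'\|^2+\|u-u'\|^2+O(\eta)=4+O(\eta).
\end{align*}
Together with \eqref{eq:pair}, this proves \eqref{eq:step}.

By \eqref{eq:step} and Proposition \ref{prop:gram}, for large $N$
\[
\E\left[\one_\Omega\|H_\sigma^tv\|^2\right]\le\E\|\Phi c_t\|^2\le(t+1)^ke^{12k\sqrt\delta\,t}(1+O(\eta))^{2t}\le(1+O(\eta))^{2t}.
\]
Sum over an orthonormal basis of $\C^D\otimes\one^\perp$, and take $\eta$ small in terms of $\varepsilon$. This bounds the expected trace by $DN(1+\varepsilon)^{2t}$ whenever $\|H_\infty\|<1$. The general case follows by scaling, and Lemma \ref{lem:omega} gives the probability of $\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Replacing $P$ by $\left(\begin{smallmatrix}0&P\\P^*&0\end{smallmatrix}\right)$, we may assume that $P$ is self-adjoint. Constant and polynomial factors in the probability bound are absorbed by decreasing $\delta$. Let $\mathcal B$ be the ball of radius $q$ in $\F_k$, and let $m=|\mathcal B|$.

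\smallskip\noindent\emph{The upper bound.} For $q=1$, Theorem \ref{thm:trace} with $\varepsilon/2$ and Markov's inequality give
\[
\Prob\big\{\sigma\in\Omega,\ \|P_\sigma\|>(1+\varepsilon)\|P_\infty\|\big\}\le DN\left(\frac{1+\varepsilon/2}{1+\varepsilon}\right)^{2t},
\]
as required.

We now pass from degree $q$ to degree $2q$. Let $P$ have degree at most $2q$. Let $n(w)$ be the number of ways to write $w=g^{-1}h$ with $g,h\in\mathcal B$. Let $A$ be the self-adjoint block matrix
\[
A_{g,h}=\frac{a_{g^{-1}h}}{n(g^{-1}h)}\qquad(g,h\in\mathcal B),
\]
so that $\|A\|\le m\|P_\infty\|$. Let $Y$ be the product of $(A+\|A\|)^{1/2}$ and the column $(1\otimes h)_{h\in\mathcal B}$, padded with zeros to a square. Then $Y$ is a polynomial of degree at most $q$ and dimension $mD$, and
\[
Y^*Y=P+m\|A\|.
\]
If $\|Y_\sigma\|\le(1+\varepsilon')\|Y_\infty\|$ with $\varepsilon'\le1$, it follows that
\[
P_\sigma\le\big(1+3\varepsilon'(1+m^2)\big)\|P_\infty\| .
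\]
Apply this to $P$ and to $-P$, with $\varepsilon'$ small in terms of $\varepsilon$ and $m$. Induction proves the upper bound in every degree.

\smallskip\noindent\emph{The lower bound.} This is the usual Alon--Boppana argument, made uniform in $D$ (compare \cite{BC23}). Fix an end of the Cayley tree, with its height function, and an integer $\ell>2qm/\varepsilon$. Delete the edges between heights $i$ and $i+1$, for all $i$ in a uniformly random residue class modulo $\ell$. Each remaining component lies in a ball of radius $\ell$. Two vertices at distance at most $q$ are separated with probability at most $q/\ell$.

For a unit vector $\psi$, let $\psi_j$ be its restrictions to the components. The expectation of $\sum_j\langle P_\infty\psi_j,\psi_j\rangle$ differs from $\langle P_\infty\psi,\psi\rangle$ by at most $\frac{qm}\ell\|P_\infty\|$. Hence, after a translation, some non-zero $\psi$ supported in the ball of radius $\ell$ about the identity satisfies
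\[
|\langle P_\infty\psi,\psi\rangle|\ge(1-\varepsilon)\|P_\infty\|\,\|\psi\|^2 .
\]
With probability $1-O(1/N)$, the points $\sigma_w(1)$ and $\sigma_w(2)$ with $|w|\le\ell+q$ are all distinct. We intersect $\Omega$ with this event. Then
\[
\sum_w\psi(w)\otimes\left(\delta_{\sigma_w(1)}-\delta_{\sigma_w(2)}\right)
\]
lies in $\C^D\otimes\one^\perp$ and has the same Rayleigh quotient as $\psi$. So $\|P_\sigma\|\ge(1-\varepsilon)\|P_\infty\|$ for all $\sigma\in\Omega$ and all $P$ of degree at most $q$.
\end{proof}

\section{Arbitrary twists and coverings of arbitrary graphs}\label{sec:covers}

In this section $\delta_0$ denotes the constant given by Theorem \ref{thm:main} for a suitable degree and accuracy $\varepsilon'$.

\begin{proof}[Proof of Theorem \ref{thm:twists}]
We have just seen that on $\Omega$ the lower bound holds for all $P$. For the upper bound we may pad the coefficients with zeros, and assume that $D=\lfloor\delta\sqrt N\rfloor$.

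With the norm $\|P_\infty\|$, the polynomials of degree at most $q$ form a real normed space of dimension $2mD^2$, where $m=|\mathcal B|$ as above. Its unit sphere has an $\varepsilon'$-net of size at most $(3/\varepsilon')^{2mD^2}$. If $\delta$ is small, this is at most $e^{\delta_0N/2}$. By Theorem \ref{thm:main} and a union bound, with probability $1-O(1/N)$ the seminorm $\|P_\sigma\|$ is at most $1+\varepsilon'$ on the net. It is then at most $\frac{1+\varepsilon'}{1-\varepsilon'}$ on the whole sphere. The last assertion of the theorem follows from Fell's absorption principle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:covers}]
Let $a_s$ be the partial permutation matrix of the $s$-edges of $\Delta$, and let $H=\sum_{s\in S}a_s\otimes s$. The eigenvalues of $H_\sigma$ are the new eigenvalues of $\Delta_\sigma$. The operator $H_\infty$ is the adjacency operator of a covering of $\Delta$ which immerses in the Cayley tree of $\F_k$. This covering is a forest, so $\Spec(H_\infty)$ is the spectrum of the universal covering tree of $\Delta$.

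For $\theta\in[-2k,2k]$, the polynomial $P=(4k)^2-(H-\theta)^2$ satisfies
\[
\|P_\sigma\|=(4k)^2-\dist\big(\theta,\Spec(H_\sigma)\big)^2,
\]
and likewise for $P_\infty$. Apply Theorem \ref{thm:main}, with $q=2$ and $\varepsilon'=\varepsilon^2/(64k^2)$, to each $\theta$ in a finite $\frac\varepsilon4$-dense subset of $[-2k,2k]$. Outside a subset of $\Omega$ of probability $O\left(|V(\Delta)|e^{-\delta_0N}\right)$, all these $\theta$ satisfy
\[
\dist\big(\theta,\Spec(H_\infty)\big)^2\le\dist\big(\theta,\Spec(H_\sigma)\big)^2+\varepsilon^2/4 .
\]
Taking $\theta$ within $\varepsilon/4$ of a given new eigenvalue shows that $\sigma$ is good for $\Delta$. This proves the first part, for any $\delta\le\delta_0/2$.

Up to isomorphism, there are at most $n(n+1)^{kn}$ labeled graphs with at most $n$ vertices. For $n=\lfloor\delta N/\log N\rfloor$ and $\delta$ small, this is at most $e^{\delta_0N/2}$. A union bound inside $\Omega$ proves the second part.
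\end{proof}

Theorem \ref{thm:main} also applies to towers in which every covering has degree $N$. This gives near-Ramanujan Schreier graphs on exponentially many vertices for direct powers of $S_N$.

\begin{cor}
Fix $k\ge2$ and $\varepsilon>0$. There is $\delta>0$ such that for $1\le m\le\delta N/\log N$ the following holds with probability $1-O(m/N)$. The Schreier graph of $k$ independent uniformly random elements of $(S_N)^m$, acting coordinatewise on $[N]^m$, has all its non-trivial eigenvalues at most $2\sqrt{2k-1}+\varepsilon$ in absolute value.
\end{cor}

\begin{proof}
The graph on $[N]^j$ is the covering of the graph on $[N]^{j-1}$ defined by the $j$-th coordinates of the $k$ elements. Condition on the earlier coordinates and apply Theorem \ref{thm:main} with $D=N^{j-1}$. The total probability of failure is at most $O(m/N)+mN^me^{-\delta_0N}$.
\end{proof}

\begin{rem}
Our ranges are not known to be sharp. Theorem \ref{thm:main} leaves open the dimensions between $e^{o(N)}$ and $e^{O(N\log N)}$. In Theorem \ref{thm:twists} and in the second part of Theorem \ref{thm:covers}, the only obstruction we know is the twist by $\sigma$ itself, whose dimension is of order $N$. It is natural to ask whether both statements hold up to $o(N)$.
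\end{rem}

\end{document}
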